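\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bigO}{\mathcal{O}}

\title{A Short Proof of the Low-Rank Property behind the\\
Multiscale Butterfly Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the low-rank theorem of Li, Yang and
Ying for the kernel $e^{2\pi\imath\Phi(x,\xi)}$ of a two-dimensional
Fourier integral operator of large bandwidth $N$. The phase is
homogeneous of degree one in $\xi$ and real analytic for $\xi\ne0$. The
kernel is restricted to a spatial square and a frequency square whose
side lengths have product at most one, the latter at distance at least
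$N/4$ from the origin. After demodulation, the kernel is bounded on a
complex bidisc twice as wide as one of the squares, so one truncation of
its Taylor series proves the theorem. Accuracy $\eps$ takes
$\bigO(\log^2(1/\eps))$ terms, where the original statement allows
$\bigO(\log^4(1/\eps))$. The same estimate yields the companion
interpolation theorem and, on the discrete grids, a rank bound whose
order is attained by the Fourier kernel.
\end{abstract}

\section{Introduction}

The subject of this paper is the low-rank structure of Fourier integral
operators (FIOs). In two dimensions and with unit amplitude, a discrete
FIO is the sum
\begin{equation}\label{eqn:fio}
  u(x)=\sum_{\xi\in\Omega}e^{2\pi\imath\Phi(x,\xi)}\widehat f(\xi),
  \qquad x\in X,
\end{equation}
where
\begin{itemize}
\item $X=N^{-1}\mathbb{Z}^2\cap[0,1)^2$ and
  $\Omega=\mathbb{Z}^2\cap[-N/2,N/2)^2$ are the spatial and frequency
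  grids;
\item $\Phi$ is a \emph{phase function}: it is real-valued, smooth for
  $\xi\neq0$, and satisfies $\Phi(x,\lambda\xi)=\lambda\Phi(x,\xi)$ for
  all $\lambda>0$.
\end{itemize}
The multiscale butterfly algorithm of Li, Yang and Ying \cite{LYY}
approximates \eqref{eqn:fio} in $\bigO(N^2\log N)$ operations. It rests
on their Theorem~3.1, which says that for an analytic phase, suitable
blocks of the kernel away from $\xi=0$ have numerical rank bounded
independently of $N$. Our aim is to prove that theorem as directly as
possible.

\subsection{Previous work}

Butterfly algorithms go back to Michielssen and Boag \cite{MB}.
Cand\`es, Demanet and Ying \cite{CDY09} applied them to FIOs in polar
frequency coordinates. They subtracted from the phase the parts that
depend on one variable only, bounded the residual through the mixed
second derivatives of the phase, and obtained rank
$\bigO(\log^4(1/\eps))$. The proof in \cite{LYY} carries their argument
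over to Cartesian coordinates. It estimates derivatives of every order,
replaces the residual by a Taylor polynomial, bounds that polynomial,
substitutes it into a truncated exponential series, and counts the
resulting monomials.

A second line of work follows the error through all levels of the
algorithm. Kunis and Melzer \cite{KM} treated the Fourier kernel, and
Demanet, Ferrara, Maxwell, Poulson and Ying \cite{DFMPY} treated
analytic phases. The refinement of the latter analysis by B\"orm,
B\"orst and Melenk \cite{BBM} is the work closest to ours. They bound the
residual at complex arguments \cite[Lemma~1.2]{BBM}, and combine this
with polynomial approximation on Bernstein ellipses, Lebesgue constants,
and a tensor-product argument. Their aim, the stability of repeated
interpolation, goes beyond the theorem considered here. On a single
block their method converges geometrically in the degree, which
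corresponds to rank $\bigO(\log^2(1/\eps))$ in two dimensions. We
therefore do not claim this exponent as new.

\subsection{Motivation}

Both routes do more than the theorem requires. The first approximates
the phase and the exponential separately, so two errors must be tracked
and two degrees are multiplied. The second uses tools designed for
functions that may be holomorphic only in a thin neighborhood of a box.
In the setting of \cite{LYY}, however, one of the two squares is always
smaller than the scale of analyticity by a factor of order $\sqrt N$. A
whole bidisc around that square is available, and on a bidisc the Taylor
series of the demodulated kernel is already a separated expansion.

\subsection{Our contribution}

We prove \cite[Theorem~3.1]{LYY} under its original hypotheses,
including both assertions about monomial factors. The proof has two
steps.
\begin{enumerate}
\item The residual phase is bounded by a constant times the product of
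  the distances to the two centers, also at complex points. This is the
  estimate of \cite[(1.5)]{CDY09} and \cite[Lemma~1.2]{BBM}, and we
  reprove it in one formula.
\item Cauchy's inequalities then dominate the Taylor series of the
  demodulated kernel by a geometric series.
\end{enumerate}
The simplification is that the second step, a classical one, replaces
all the rest of either earlier argument. There are no estimates for
higher derivatives of the phase and no composition of truncations.
Ellipses, interpolation operators and Lebesgue constants are not needed
either.

Two further results follow by enlarging the bidisc, and neither is used
in the main proof. The first is the interpolation theorem
\cite[Theorem~3.2]{LYY}, with arbitrary distinct nodes in place of
Chebyshev nodes. The second says that, for the same phases and squares,
the rank on the grid points is
$\bigO\big((\log(1/\eps)/\log\log(1/\eps))^2\big)$ as $\eps\to0$,
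uniformly in $N$. This order is attained by $\Phi(x,\xi)=x\cdot\xi$.

\subsection{Organization}

Section~\ref{sec:butterfly} recalls what the butterfly algorithm asks of
the kernel and fixes notation. Section~\ref{sec:lowrank} proves the main
theorem and then the interpolation theorem. Section~\ref{sec:sharp}
finds the worst-case order of the rank on the grids, and
Section~\ref{sec:conclusion} closes the paper.

\section{The Butterfly Algorithm}
\label{sec:butterfly}

Throughout, $A\subset[0,1]^2$ and $B\subset[-N/2,N/2]^2$ are closed
axis-parallel squares with centers $c_A,c_B$ and side lengths
$w_A,w_B>0$. They are solid squares, so estimates on $A\times B$ hold in
particular at grid points. We call the pair $(A,B)$ \emph{admissible} if
\[
  w_Aw_B\le1\qquad\text{and}\qquad
  \dist(B,0):=\min_{\xi\in B}\|\xi\|\ge N/4,
\]
where $\|\cdot\|$ is the Euclidean norm.

The \emph{$\eps$-separation rank} of a kernel $K$ on a product set is
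the least $r$ for which there are functions $\alpha_t,\beta_t$ with
\[
  \Big|K(x,\xi)-\sum_{t=1}^r\alpha_t(x)\beta_t(\xi)\Big|\le\eps
\]
on that set. Given such an expansion on $A\times B$, the effect on $A$
of all frequencies in $B$ is described by $r$ numbers. A butterfly
algorithm updates these numbers while halving $w_A$ and doubling $w_B$.
The multiscale version \cite{LYY} does so on each dyadic corona of
$\Omega$. Admissibility describes the pairs for the outermost corona,
and the other coronas correspond to replacing $N$ by $N/2,N/4,\dots$.

\section{Low-rank approximations}
\label{sec:lowrank}

As in \cite{CDY09,LYY}, define the residual phase and the demodulated
kernel by
\[
  R^{AB}(x,\xi)=\Phi(x,\xi)-\Phi(c_A,\xi)-\Phi(x,c_B)+\Phi(c_A,c_B),
  \qquad E(x,\xi)=e^{2\pi\imath R^{AB}(x,\xi)}.
\]
On $A\times B$, the kernels $E$ and $e^{2\pi\imath\Phi}$ differ by
unimodular factors that depend on one variable each. They therefore have
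the same separation rank.

\begin{theorem}\label{thm:main}
Let the phase function $\Phi$ be real analytic in $(x,\xi)$ for
$\xi\ne0$. There are $\eps_0,N_0>0$, depending only on $\Phi$, such that
for $0<\eps\le\eps_0$, $N\ge N_0$ and every admissible pair $(A,B)$, one
can find functions $\alpha^{AB}_t,\beta^{AB}_t$ with
\[
  \Big|e^{2\pi\imath R^{AB}(x,\xi)}
  -\sum_{t=1}^{r_\eps}\alpha^{AB}_t(x)\beta^{AB}_t(\xi)\Big|\le\eps
  \quad\text{on }A\times B,
  \qquad r_\eps\lesssim\log^2(1/\eps).
\]
In addition,
\begin{itemize}
\item if $w_B\le\sqrt N$, the $\beta^{AB}_t$ may be taken to be
  monomials in $\xi-c_B$ of degree $\lesssim\log(1/\eps)$;
\item if $w_A\le1/\sqrt N$, the $\alpha^{AB}_t$ may be taken to be
  monomials in $x-c_A$ of degree $\lesssim\log(1/\eps)$.
\end{itemize}
\end{theorem}

Implicit constants depend on $\Phi$ alone. Theorem~3.1 of \cite{LYY} is
this statement with the weaker bounds $\log^4(1/\eps)$ for the rank and
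$\log^2(1/\eps)$ for the degrees.

For $z\in\CC^2$ we write $|z|=\max(|z_1|,|z_2|)$ and
$z^j=z_1^{j_1}z_2^{j_2}$. The proof uses two textbook facts.
\begin{itemize}
\item A real-analytic function on an open set $U\subset\R^n$ extends
  holomorphically to a neighborhood of $U$ in $\CC^n$. (Its local power
  series define the extension.)
\item If $F$ is holomorphic near the bidisc $|z-c|\le w$ and $|F|\le C$
  on it, then $F(z)=\sum_{j_1,j_2\ge0}a_j(z-c)^j$ there, with
  $|a_j|\le Cw^{-j_1-j_2}$. These are Cauchy's inequalities
  \cite[Section~2.2]{Hor}.
\end{itemize}

\begin{proof}
\emph{Step 1: the residual.}
The set $S=[0,1]^2\times\{\eta\in\R^2:1/4\le\|\eta\|\le1\}$ is compact.
Hence, for some $\delta>0$, the phase has a holomorphic extension
$\Psi(x,\eta)$ to a neighborhood of the compact set
\[
  S_\delta=S+\{(u,v)\in\CC^2\times\CC^2:\ |u|,|v|\le\delta\}.
\]
Let $M$ be the maximum of
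$\sum_{k,l}|\partial_{x_k}\partial_{\eta_l}\Psi|$ on $S_\delta$. Both
$\delta$ and $M$ depend only on $\Phi$.

The sets $A_*=A+\{u\in\CC^2:|u|\le\delta\}$ and
$B_*=B+\{v\in\CC^2:|v|\le\delta N\}$ are convex, and
$A_*\times(B_*/N)\subset S_\delta$ because $\dist(B,0)\ge N/4$. By
homogeneity, $\Phi(x,\xi)=N\Psi(x,\xi/N)$ on $A\times B$. This formula
continues $\Phi$, and with it $R^{AB}$ and $E$, holomorphically to a
neighborhood of $A_*\times B_*$. The factors $N$ and $1/N$ cancel in the
mixed second derivatives. So, with $u=x-c_A$ and $v=\xi-c_B$,
\begin{equation}\label{eqn:key}
  |R^{AB}(x,\xi)|
  =\left|\int_0^1\!\!\int_0^1\partial_s\partial_t
    \Big[N\Psi\Big(c_A+su,\frac{c_B+tv}{N}\Big)\Big]\,ds\,dt\right|
  \le M\,|x-c_A|\,|\xi-c_B|
\end{equation}
for all $(x,\xi)\in A_*\times B_*$.

\emph{Step 2: the truncation.}
Take $\eps_0=1/2$ and any $N_0\ge\delta^{-2}$. Suppose that
$w_B\le\sqrt N$, and fix $x\in A$. Then $w_B\le\delta N$, so the bidisc
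$|\xi-c_B|\le w_B$ lies in $B_*$. On this bidisc, \eqref{eqn:key} gives
$|R^{AB}|\le Mw_Aw_B/2\le M/2$, and thus $|E|\le e^{\pi M}$. By Cauchy's
inequalities,
\[
  E(x,\xi)=\sum_{j_1,j_2\ge0}a_j(x)(\xi-c_B)^j,
  \qquad |a_j(x)|\le e^{\pi M}w_B^{-j_1-j_2}.
\]
For $\xi\in B$ we have $|\xi-c_B|\le w_B/2$, and therefore
\begin{equation}\label{eqn:tail}
  \Big|E(x,\xi)-\sum_{j_1,j_2<q}a_j(x)(\xi-c_B)^j\Big|
  \le e^{\pi M}\sum_{\max(j_1,j_2)\ge q}2^{-j_1-j_2}
  \le 8e^{\pi M}2^{-q}.
\end{equation}
The choice $q=\lceil\log_2(8e^{\pi M}/\eps)\rceil$ gives accuracy $\eps$
with $q^2$ monomials of degree less than $2q$.

If $w_A\le1/\sqrt N$, then $w_A\le\delta$, so the bidisc
$|x-c_A|\le w_A$ lies in $A_*$. The bound \eqref{eqn:key} is symmetric,
and the same lines apply with $(x,A)$ and $(\xi,B)$ exchanged. At least
one of the two cases occurs, because $w_Aw_B\le1$.
\end{proof}

This finishes the proof of the main theorem. The rest of the paper draws
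two more consequences from \eqref{eqn:key}.

In computations one interpolates $E$ instead of forming its Taylor
coefficients. Given distinct nodes $z_0,\dots,z_{q-1}\in[-1/2,1/2]$, let
$\{g^B_t\}$ be the $q^2$ points $c_B+w_B(z_k,z_l)$, and let $M^B_t$ be
their tensor-product Lagrange polynomials. Define $g^A_t$ and $M^A_t$ in
the same way. The nodes used in \cite{LYY} are
$z_k=\frac12\cos(k\pi/(q-1))$.

\begin{theorem}\label{thm:interp}
The constants $\eps_0,N_0$ in Theorem~\ref{thm:main} can be chosen so
that, under the hypotheses of that theorem, the following holds for some
$q=q_\eps\lesssim\log(1/\eps)$ and every choice of $q$ distinct nodes:
\begin{itemize}
\item if $w_B\le\sqrt N$, then
  $\big|E(x,\xi)-\sum_tE(x,g^B_t)M^B_t(\xi)\big|\le\eps$ on $A\times B$;
\item if $w_A\le1/\sqrt N$, then
  $\big|E(x,\xi)-\sum_tM^A_t(x)E(g^A_t,\xi)\big|\le\eps$ on $A\times B$.
\end{itemize}
\end{theorem}

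\begin{proof}
Take $\eps_0=1/2$ and $N_0=9\delta^{-2}$. In the first case, fix
$x\in A$ and put $F(y)=E(x,c_B+w_By)$. In the second, fix $\xi\in B$ and
put $F(y)=E(c_A+w_Ay,\xi)$. We have $3w_B\le\delta N$ or $3w_A\le\delta$,
respectively. Hence $F$ is holomorphic near the bidisc $|y|\le3$, and
$|F|\le e^{3\pi M}$ on it by \eqref{eqn:key}.

We use Hermite's contour integral (see \cite[Chapter~11]{Tre}) in both
variables. With $\omega(z)=\prod_k(z-z_k)$, set
\[
  P(y)=\frac1{(2\pi\imath)^2}\oint_{|\zeta_1|=3}\oint_{|\zeta_2|=3}
  \Big(1-\frac{\omega(y_1)}{\omega(\zeta_1)}\Big)
  \Big(1-\frac{\omega(y_2)}{\omega(\zeta_2)}\Big)
  \frac{F(\zeta)\,d\zeta_2\,d\zeta_1}{(\zeta_1-y_1)(\zeta_2-y_2)}.
\]
Since $\zeta_k-y_k$ divides $\omega(\zeta_k)-\omega(y_k)$, the function
$P$ is a polynomial of degree less than $q$ in each variable. Without
the two factors containing $\omega$, the right side is Cauchy's formula
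for $F(y)$. These factors equal $1$ at the points $(z_k,z_l)$, so $P$ is
the Lagrange interpolant of $F$.

For $y\in[-1/2,1/2]^2$ we have $|\omega(y_k)|\le1$,
$|\omega(\zeta_k)|\ge2^q$ and $|\zeta_k-y_k|\ge5/2$. The product of the
two factors thus differs from $1$ by at most $3\cdot2^{-q}$, and
\[
  |F(y)-P(y)|\le(6/5)^2\cdot3\cdot2^{-q}e^{3\pi M}\le5e^{3\pi M}2^{-q}.
\]
It remains to take $q=\lceil\log_2(5e^{3\pi M}/\eps)\rceil$.
\end{proof}

\section{Sharp separation rank}
\label{sec:sharp}

So far the ratio of the bidisc to the square was fixed. Letting it grow
as $\eps\to0$ gives the best bound on the grids that is uniform in $N$.
Write $L=\log(1/\eps)$, and let $r^{AB}_\eps$ be the $\eps$-separation
rank of $E$ on the finite set $(A\cap X)\times(B\cap\Omega)$. For the
Fourier kernel, the upper bound below is the familiar consequence of the
factorials in the exponential series. That rank bounds for FIOs improve
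when $N$ is large compared with the accuracy was observed, for angular
wedges, in \cite{CDY07}.

\begin{theorem}\label{thm:sharp}
Let $\Phi$ be as in Theorem~\ref{thm:main}, and let $\eps>0$ be
sufficiently small in terms of $\Phi$.
\begin{itemize}
\item For every $N\ge1$ and every admissible pair,
  $r^{AB}_\eps\lesssim(L/\log L)^2$.
\item If $\Phi(x,\xi)=x\cdot\xi$, there are arbitrarily large $N$ and
  admissible pairs with $r^{AB}_\eps\gtrsim(L/\log L)^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Recall that $w_B\le\sqrt N$ or $w_A\le1/\sqrt N$. If $N<L$, one of the
squares therefore contains at most $(\sqrt N+1)^2\le4L$ grid points, and
$r^{AB}_\eps\le4L\lesssim(L/\log L)^2$.

If $N\ge L$, put $\rho=\delta\sqrt L$, which is at least $1$ for small
$\eps$. Then $\rho w_B\le\delta N$ or $\rho w_A\le\delta$. Since
\eqref{eqn:key} holds for every $N$, we may repeat Step~2 of the proof
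of Theorem~\ref{thm:main} on a bidisc $\rho$ times as large. The bound
in \eqref{eqn:tail} becomes $8e^{\pi M\rho}(2\rho)^{-q}$. It is at most
$\eps$ for
\[
  q=\left\lceil\frac{L+\pi M\rho+\log8}{\log(2\rho)}\right\rceil
  \lesssim\frac L{\log L},
\]
which proves the first assertion.

For the second, let $m\ge2$ be the largest power of two with
$2m\log(2m^2)\le L$. Then $m\le L<4m\log(8m^2)$, so
$m\gtrsim L/\log L$. Let $N$ be any power of four with $\sqrt N\ge2m$.
The squares $A=[0,1/\sqrt N]^2$ and $B=[N/4,N/4+\sqrt N]^2$ form an
admissible pair, and they contain the grid points
\[
  c_A+\frac{w_A}{2m}\,n\quad\text{and}\quad c_B+\frac{w_B}{2m}\,n,
  \qquad n\in\{0,\dots,m-1\}^2,
\]
respectively. As $R^{AB}=(x-c_A)\cdot(\xi-c_B)$, the matrix of $E$ on
these points is $V\otimes V$, where $V=(\lambda_k^{\,l})_{0\le k,l<m}$
is the Vandermonde matrix with nodes
$\lambda_k=e^{2\pi\imath k/(4m^2)}$.

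We bound its inverse in the classical way \cite{Gau}. The $k$th column
of $V^{-1}$ lists the coefficients of
$\prod_{k'\ne k}(z-\lambda_{k'})/(\lambda_k-\lambda_{k'})$. The nodes
have modulus one and are at least $2\sin(\pi/(4m^2))\ge m^{-2}$ apart,
so this column has $\ell^1$ norm at most $(2m^2)^{m-1}$. If $D$ is an
$m^2\times m^2$ matrix with entries of modulus at most $\eps$, then in
the $\ell^1$ operator norm
\[
  \|(V\otimes V)^{-1}D\|_1\le(2m^2)^{2m-2}\,m^2\eps<(2m^2)^{2m}\eps\le1.
\]
Hence $V\otimes V+D$ is invertible for every such $D$, and
$r^{AB}_\eps\ge m^2$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The low-rank theorem of \cite{LYY} follows from the bound
\eqref{eqn:key} and one geometric series. The same bound, used on larger
bidiscs, controls interpolation and gives the worst-case order of the
rank on the grids. All of these statements concern an analytic phase and
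a single admissible pair of squares, in exact arithmetic. For the
accumulation of errors over the levels of the algorithm, where the
stability of the interpolation nodes matters, we refer to
\cite{DFMPY,BBM}.

\end{document}
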